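# Randomized Adjustment Is Minimax Optimal for Causal Imitation under Confounder Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal imitation learning (CIL) is used to obtain policies that survive a change in the unobserved confounders, but the sequential $\pi$-backdoor criterion on which it rests only covers deployment in the training environment. We determine what can be guaranteed when a hidden random set of mechanisms is replaced by unknown ones at deployment. The learner knows the causal diagram, a family containing the law of this set, and the exact, strictly positive distribution of the demonstrations. Policies have perfect recall, and the worst case ranges over all models with finite domains. For every diagram and horizon, we prove that drawing a $\pi$-backdoor adjustment at random and cloning on it is minimax optimal, and we give the exact gap to the expert. Reward-free interaction with the training environment cannot reduce this gap. The formula yields a necessary and sufficient graphical criterion for zero gap, testable in linear time. Randomization can beat every fixed adjustment by an unbounded factor, and computing the gap is NP-hard. For independent shifts, we also find the exact gap when unlimited reward-free rollouts are available at deployment.

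## 1 Introduction

Imitation learning (IL) trains an agent on demonstrations when no reward signal is available. The agent is rarely deployed under the conditions in which those demonstrations were recorded. Winds change and sensors drift, and an association that predicted the expert's actions during training can become misleading (de Haan et al., 2019; Tennenholtz et al., 2022).

CIL uses a causal diagram to choose the variables on which a policy conditions. The sequential $\pi$-backdoor criterion characterizes when the expert's latent reward can be matched (Zhang et al., 2020; Kumor et al., 2021). Tagor et al. (2026) scale this approach to long-horizon control. In their experiments, adjusted and unadjusted learners perform alike during training and separate only when the confounder distribution changes. They also prove, in a one-step example, that state reweighting cannot replace adjustment.

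The theory, however, assumes that imitator and expert act in the same environment. It does not say which shifts an adjustment tolerates, or whether some other method tolerates more. Existing results on imitation under shift treat particular structures (Appendix A). To our knowledge, neither a complete criterion nor the optimal guarantee was known for general diagrams.

We obtain both, given a known diagram, exact and strictly positive demonstrations, and policies with perfect recall. Our main result is that each diagram has a family of finite models on which every policy is dominated, up to an arbitrarily small error, by a random choice of causal adjustment (Theorem 1). This gives the exact minimax gap for any family of shift laws (Theorem 2) and a complete linear-time test for zero gap (Theorem 3). We then compute the value of deployment rollouts under independent shifts (Theorem 4). The lower bounds use domains of unrestricted size (Appendix C).

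**Notations.** Capital letters denote variables, lowercase letters their values, and bold letters sets. The diagram $\mathcal G$ is a DAG on $\mathbf V$ in which confounders appear as latent nodes. It has observed nodes $\mathbf V^O$, actions $\mathbf X\subseteq\mathbf V^O$, and a latent reward $Y\in[0,1]$. The temporal order $\prec$ is topological and ends with $Y$. We write $\mathbf R_{\prec T}$ and $\mathbf R_{\preceq T}$ for prefixes of a set $\mathbf R$, and $\mathrm{An}(\mathbf R)$ for its ancestors, including $\mathbf R$ itself. We assume $\mathbf V=\mathrm{An}(Y)$. This loses nothing, since our policies ignore non-ancestors and our lower bounds can make them constant.

The nodes of $\mathbf N=\mathbf V^O\cup\{Y\}$ are *principal*, and all others are *hidden*. For $T\in\mathbf N$, the set $\mathrm{cone}(T)$ contains $T$ and every hidden node with a directed path to $T$ through hidden nodes. The *effective parents* $\mathrm{ep}(T)$ are the observed parents of nodes in $\mathrm{cone}(T)$. Both notions extend to sets by union. For distinct principal nodes, $T\leftrightarrow T'$ means that their cones intersect. The *components* of $\mathbf D\subseteq\mathbf N$ are the connected components of $\leftrightarrow$ restricted to $\mathbf D$. Those of $\mathbf N$ are the *C-components* (Tian and Pearl, 2002), and their cones partition $\mathbf V$.

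## 2 The Challenge of Imitation under Confounder Shift

We describe a structural causal model by the kernel of each node given its parents.

**Definition 1 (Shifted Model).** A shifted model gives every node a finite domain, a *training kernel* and an *alternative kernel*. For $\mathbf F\subseteq\mathbf V$, the model $\mathcal M_{\mathbf F}$ uses the alternative kernels on $\mathbf F$ and the training kernels elsewhere. Demonstrations follow the law $P(\mathbf V^O)$ of $\mathcal M_\varnothing$, which is required to be strictly positive.

A policy $\pi$ chooses each action from the preceding observed variables and private randomness, which may be shared across steps. The values of the expert and of $\pi$ are

$$J(\mathbf F)=\mathbb E_{\mathcal M_{\mathbf F}}[Y],\qquad J_\pi(\mathbf F)=\mathbb E_{\mathcal M_{\mathbf F}}[Y\mid do(\pi)].$$

Each deployment episode draws an unobserved set $\mathbf F$ from a *shift law* $p$. A point mass allows arbitrary changes at specified nodes, as in a selection diagram (Bareinboim and Pearl, 2013). An *independent* law includes each node $V$ independently with probability $\delta_V$, which contaminates its kernel at strength $\delta_V$ (Huber, 1964). Correlated laws describe shifts that persist over time. If only hidden roots can belong to $\mathbf F$, the structural functions stay fixed and only the confounder distribution changes.

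**Definition 2 (Minimax Gap).** Fix $\mathcal G$ and a nonempty family $\mathcal P$ of shift laws. A *learner* maps $P(\mathbf V^O)$ to a policy $\pi$. The minimax gap is

$$\Gamma=\inf_{\text{learner}}\ \sup_{\text{shifted model},\ p\in\mathcal P}\ \mathbb E_{\mathbf F\sim p}\big[J(\mathbf F)-J_\pi(\mathbf F)\big].$$

The gap for *near-perfect experts*, $\Gamma_1$, is the limit as $\varepsilon\downarrow0$ of the same quantity restricted to models with $J(\mathbf F)\ge1-\varepsilon$ for all $\mathbf F$.

**Example 1 (Drift Sensor).** An expert steers by its hidden orientation $O$. The imitator sees a drift $W$, caused by $O$ and a hidden wind $U$, and the drift affects the reward. The edges are $O\to X\to Y$, $O\to W\leftarrow U$ and $W\to Y$. The set $\{W\}$ is a valid $\pi$-backdoor.

Work in $\mathbb Z_q$ with $O$ uniform, $X=O$ and $W=(U_1,O+U_2)$. For constants $s_1,s_2$, let $Y=1$ exactly when $X=W_2-s_2\mathbf 1[W_1=s_1]$. In training, $U_1$ is uniform and $U_2=0$. At deployment, $U=(s_1,s_2)$. The expert succeeds with probability at least $1-1/q$ in both environments, and the demonstrations cover every value of $W$. Yet nothing the imitator sees depends on $s_2$. Every learner therefore has deployment value at most $1/q$ for some $s_2$. ∎

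### 2.1 Admissible Scopes

Sets $\mathbf Z_X$ of observed variables preceding each action $X$ satisfy the *sequential $\pi$-backdoor criterion* (Kumor et al., 2021) if the following holds for every $X$. After the parents of each later action $X'$ are replaced by $\mathbf Z_{X'}$, either $X$ is not an ancestor of $Y$, or $\mathbf Z_X$ d-separates $X$ from $Y$ once the edges out of $X$ are deleted. We use adjustments that are described by a single set.

**Definition 3 (Admissible Scope).** A set $\mathbf R\subseteq\mathbf N$ containing $Y$ is an admissible scope if, with $\mathbf B=\mathbf R\setminus\mathbf X$, every $T\in\mathbf B$ satisfies:

- (i) $\mathrm{ep}(T)\subseteq\mathbf R$;
- (ii) the component of $T$ in $\mathbf A_T:=\mathbf N\cap\mathrm{An}(\mathbf R_{\preceq T})$ is contained in $\mathbf B$.

The *clone* $\pi^{\mathbf R}$ draws each action $X\in\mathbf R$ from $P(x\mid\mathbf r_{\prec X})$ and the other actions uniformly.

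**Proposition 1.** If $\mathbf R$ is admissible, then the sets $\mathbf Z_X=\mathbf R_{\prec X}$ for $X\in\mathbf R$, and $\mathbf Z_X=\varnothing$ otherwise, satisfy the sequential $\pi$-backdoor criterion.

All admissible clones thus match the expert in the training environment. They differ in how they respond to a shift. All proofs are in Appendix B.

## 3 Minimax Causal Imitation Learning

### 3.1 Randomized Causal Adjustment

Fix an admissible scope $\mathbf R$, and let $\mathbf S$ be the union of the C-components contained in $\mathbf B$. The scope divides the mechanisms into three classes. The nodes of $\mathrm{Tr}(\mathbf R)=\mathrm{cone}(\mathbf S)$ are *tracked*, those of $\mathrm{Fr}(\mathbf R)=\mathrm{cone}(\mathbf B\setminus\mathbf S)$ are *fragile*, and the rest are *ignored*. Define the *response*

$$\rho_{\mathbf R}(\mathbf F)=\begin{cases}\mathbf F\cap\mathrm{Tr}(\mathbf R)&\text{if }\mathbf F\cap\mathrm{Fr}(\mathbf R)=\varnothing,\\ \bot&\text{otherwise.}\end{cases}$$

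A clone follows tracked shifts as the expert would, and acts as though ignored shifts had not occurred. A fragile shift voids its guarantee. In the worst case, mixtures of these responses are all that any policy can achieve.

**Theorem 1 (Optimality of Randomized Adjustment).** Let $\mathcal G$ be any diagram.

(a) In every shifted model, if $\mathbf R$ is admissible and $\rho_{\mathbf R}(\mathbf F)\ne\bot$, then $J_{\pi^{\mathbf R}}(\mathbf F)=J(\rho_{\mathbf R}(\mathbf F))$.

(b) For every $\varepsilon>0$ there are finite domains and training kernels for all nodes except $Y$, with $P(\mathbf V^O)>0$, such that the following holds. For every policy $\pi$ there is a distribution $\mu$ over admissible scopes such that, for every shift law $p$ and every $\varphi:2^{\mathbf V}\to[0,1]$, the remaining kernels can be chosen to give

$$|J(\mathbf F)-\varphi(\mathbf F)|\le\varepsilon\ \text{ for all }\mathbf F,\qquad \mathbb E_{\mathbf F\sim p}J_\pi(\mathbf F)\le\mathbb E_{\mathbf F\sim p}\,\mathbb E_{\mathbf R\sim\mu}\,\varphi(\rho_{\mathbf R}(\mathbf F))+\varepsilon,$$

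where $\varphi(\bot)=0$. If no admissible scope exists, this holds with the double expectation replaced by $0$.

The policy in (b) may depend on every training kernel except that of the reward. The bound therefore allows unlimited training rollouts and expert queries. It covers DAgger, GAIL, SQIL and IQ-Learn (Ross et al., 2011; Ho and Ermon, 2016; Reddy et al., 2020; Garg et al., 2021), with any state representation or reweighting. The function $\varphi$ is arbitrary, so the bound also survives telling the learner approximately how well the expert performs under each shift.

In the proof of (b), every variable carries a record of its ancestors, so the imitator's actions commit it to a claimed trajectory. Parity checks force the nodes that it reports truthfully to form an admissible scope. Shifts leave marks that the reward can read but that look like noise to the imitator. The scope is therefore independent of the shift.

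The wind is tracked in the route-choice example of Tagor et al. (2026), which accounts for the robustness of their adjusted policy. In Example 1 it is fragile. In the diagram $U\to Z\to X\to Y$ with $U$ hidden, the scope $\{Z,X,Y\}$ tracks $U$ and the scope $\{X,Y\}$ ignores it. The second clone surpasses the expert whenever a shift in $U$ harms the expert.

### 3.2 The Exact Gap

Let $p_\mu$ be the law of $\rho_{\mathbf R}(\mathbf F)$ for independent $\mathbf F\sim p$ and $\mathbf R\sim\mu$. Let $\mathrm{TV}$ denote total variation distance.

**Theorem 2 (Minimax Gap).** If no admissible scope exists, then $\Gamma=\Gamma_1=1$. Otherwise

$$\Gamma=\min_\mu\sup_{p\in\mathcal P}\mathrm{TV}(p,p_\mu),\qquad \Gamma_1=\min_\mu\sup_{p\in\mathcal P}p_\mu(\bot),$$

where $\mu$ ranges over distributions on admissible scopes. Each value is attained by drawing $\mathbf R$ from a minimizing $\mu$ at the start of the episode and running $\pi^{\mathbf R}$. Neither value changes if the learner is given all training kernels except that of $Y$.

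The optimal $\mu$ depends only on $\mathcal G$ and $\mathcal P$. Without shift, Theorem 2 and Proposition 1 recover the completeness theorem of Kumor et al. (2021).

### 3.3 Scalable Robust Adjustment

There can be exponentially many scopes, but one backward sweep decides whether the gap is zero.

**Algorithm 1: Least Admissible Scope**

**Require:** a seed set $\mathbf D\subseteq\mathbf N$.

1. If $\mathbf D$ contains an action, return FAIL. Set $\mathbf R\leftarrow\mathbf D\cup\{Y\}$ and $\mathbf A\leftarrow\mathbf V$.
2. For each $T\in\mathbf N$ in reverse temporal order:
   - If $T\in\mathbf R\setminus\mathbf X$ is unmarked, search from $T$ within $\mathbf A$, traversing edges with a hidden tail in either direction. Mark the nodes reached. If one is an action, return FAIL. Otherwise add to $\mathbf R$ the principal nodes reached and the observed parents of all nodes reached.
   - Delete $T$ from $\mathbf A$. Then repeatedly delete nodes of $\mathbf A\setminus\mathbf R$ that have no child in $\mathbf A$.
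3. Return $\mathbf R$.

Let $\boldsymbol\Delta$ be the set of nodes that shift with positive probability under some $p\in\mathcal P$. Let $\mathbf D_{\boldsymbol\Delta}$ be the union of the C-components whose cones meet $\boldsymbol\Delta$.

**Theorem 3 (Complete Criterion).**

(a) $\Gamma=0$ if and only if some admissible scope tracks all of $\boldsymbol\Delta$. This holds exactly when Algorithm 1 succeeds on $\mathbf D_{\boldsymbol\Delta}$, and its output is then such a scope. The algorithm runs in time linear in the number of nodes and edges.

(b) If the criterion in (a) fails and $\mathcal P$ contains the point mass on $\boldsymbol\Delta$, then $\Gamma=1$.

(c) $\Gamma_1=0$ if and only if some admissible scope has no fragile node in $\boldsymbol\Delta$. Given $\boldsymbol\Delta$, this is decidable in quadratic time.

With an empty seed, Algorithm 1 finds an exact sequential $\pi$-backdoor whenever one exists, represented by the prefixes of $\mathbf R$. For a diagram of bounded size per timestep, this takes $O(H)$ time at horizon $H$. It needs no bound on the temporal reach of confounding, unlike the windowed procedure of Tagor et al. (2026), although it does not shorten the policy's input.

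## 4 Consequences

**Deployment rollouts repair exactly the shifts outside the actions' C-components.** Let $\mathbf E$ be the union of the cones of the C-components that contain an action. Define $\Gamma^{\mathrm{roll}}$ as $\Gamma$, except that the learner also receives the deployment law of $\mathbf V^O$ under every policy. It sees neither rewards nor the expert at deployment.

**Theorem 4 (Value of Rollouts).** Let $\mathcal P$ consist of one independent shift law with strengths $\delta_V$. If no admissible scope exists, then $\Gamma^{\mathrm{roll}}=1$. Otherwise

$$\Gamma^{\mathrm{roll}}=1-\prod_{V\in\mathbf E}(1-\delta_V).$$

If there is only one action, then $\Gamma^{\mathrm{roll}}=\Gamma$.

Rollouts can therefore improve the worst case only in sequential problems, and two actions suffice. Take the order $X_1\prec W\prec Z\prec X_2$ and the edges $X_1\to W\to X_2\to Y$, $Z\to Y$ and $X_1\leftrightarrow Z$. Add a hidden parent $U$ of $W$ that always shifts. The scope $\{Z,X_2,Y\}$ is admissible and $U\notin\mathbf E$, so $\Gamma^{\mathrm{roll}}=0$. Tracking $U$ forces $X_1$ into the scope, which violates condition (ii) at $Z$. Hence $\Gamma=1$.

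**No fixed adjustment is optimal in general.** When each scope must ignore one of many possible shifts, ignoring a random one is harder for the reward to detect.

**Proposition 2.** For each $m\ge1$ there is a two-action diagram of size $O(m)$ with the following property. If $m$ designated hidden roots shift independently with probability $\delta\in(0,1)$, then

$$\Gamma=\delta\max_j\binom{m-1}{j}\delta^j(1-\delta)^{m-1-j},$$

which is $\Theta(m^{-1/2})$ for fixed $\delta$. Cloning on any fixed sequential $\pi$-backdoor has worst-case gap at least $\delta$.

**Computing the gap is harder than testing whether it is zero.**

**Proposition 3.** Computing $\Gamma$ is NP-hard, even for one independent law that shifts a set of hidden roots with a common strength.

## 5 Conclusion

For a known diagram and exact positive demonstrations, randomized causal adjustment is minimax optimal under the shifts of Definition 1. Adjustments that are equivalent in training track, ignore or break under different shifts. These responses determine both the best guarantee and when exact imitation is possible. Finding the corresponding guarantees for small domains, smooth dynamics or finite samples remains open.

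## A Related Work

**Causal imitation learning.** Zhang et al. (2020) and Kumor et al. (2021) give complete criteria in a fixed environment. Ruan et al. (2023, 2024) add inverse reinforcement learning and partial identification. Definition 3 recasts the C-component reasoning behind the FindOX algorithm of Kumor et al., and the locks in our lower bound build on their parity chains. Their construction witnesses one obstruction at a time. Theorem 1(b) needs a single construction that enforces all obstructions together.

**Imitation under shift.** Tennenholtz et al. (2022) prove possibility and impossibility results for contextual MDPs whose context distribution changes. Etesami and Geiger (2020) study sensor shift, and Bica et al. (2021) learn invariant representations from several environments. Bo and Ghassami (2026) identify a robust target policy under proxy assumptions. Goel et al. (2026) let the imitator stop under dynamics shift. None gives a criterion or minimax value for arbitrary diagrams.

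**Transportability and invariance.** Bareinboim and Pearl (2013) decide whether a causal effect is identified in a new domain. Here the reward is latent, so its value is unidentified even when it can be matched. Invariant predictors and bandit policies are minimax optimal under sufficient conditions when outcomes are observed (Rojas-Carulla et al., 2018; Subbaswamy et al., 2019; Saengkyongam et al., 2021).

**Value of information.** Van Merwijk et al. (2022) and Carey et al. (2024) force a decision to relay a value by revealing only the entry of a random vector that the value indexes. We use that device together with additive secret sharing. The beacons and the argument over levels in Appendix B.3 are what turn it into a scope that is independent of the shift.

## B Proofs

**Setup and notation.** For $\mathbf D\subseteq\mathbf N$, let $Q_{\mathbf F}[\mathbf D]$ be the product of the $\mathcal M_{\mathbf F}$-kernels on $\mathrm{cone}(\mathbf D)$, summed over the hidden nodes of that cone. It is a function of the values of $\mathbf D\cup\mathrm{ep}(\mathbf D)$. Write $Q=Q_\varnothing$. The following standard identities (Tian and Pearl, 2002) hold in every model, by summing out nodes in reverse order:

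- (Q1) $Q[\mathbf D]=Q[\mathbf K]\,Q[\mathbf D\setminus\mathbf K]$ if $\mathbf K$ is a union of components of $\mathbf D$.
- (Q2) $Q[\mathbf D]=P(\mathbf d)$ if $\mathrm{ep}(\mathbf D)\subseteq\mathbf D$.
- (Q3) $\sum_tQ[\mathbf D]=Q[\mathbf D\setminus\{T\}]$ if $T$ is the last node of $\mathbf D$.

Under an admissible clone, $\mathrm{cone}(\mathbf B)\cup\mathbf R$ is closed under parents. Hence

$$P_{\mathbf F}(\mathbf r\mid do(\pi^{\mathbf R}))=Q_{\mathbf F}[\mathbf B]\prod_{X\in\mathbf R\cap\mathbf X}P(x\mid\mathbf r_{\prec X}).\tag{1}$$

### B.1 Proof of Proposition 1

Fix $X$ and give the later actions their new parents. Suppose first that $X\notin\mathbf R$ has a directed path to $Y$. The first node of $\mathbf R$ on this path cannot be a non-action, by (i). It cannot be a later action either, since those have all their parents in $\mathbf R$. So no such path exists.

Now let $X\in\mathbf R$, delete its outgoing edges, and suppose a path from $X$ to $Y$ is open given $\mathbf R_{\prec X}$. No edge of the path has its tail in $\mathbf R_{\preceq X}$. Put $\mathbf A=\mathrm{An}(\mathbf R_{\preceq X})$, so that $\mathbf A\cap\mathbf R=\mathbf R_{\preceq X}$. Every node of the path is an ancestor of $\mathbf R$ in the modified graph, and thus lies in $\mathbf A\cup\mathrm{cone}(\mathbf B)\cup\mathbf R$.

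The path first leaves $\mathbf A$ along an edge $V\to V'$ with $V\notin\mathbf R$. It follows that $V,V'\in\mathrm{cone}(T)$ for some $T\in\mathbf B$ with $T\succ X$. Let $\mathbf K\subseteq\mathbf B$ be the component of $T$ in $\mathbf A_T$, and follow the path back from $V$ to $X$ within $\mathbf A$.

A step from $\mathrm{cone}(\mathbf K)$ to a parent stays in $\mathrm{cone}(\mathbf K)$, because an observed parent would be a tail in $\mathbf R_{\preceq X}$. A step to a child must start at a hidden node, for the same reason. The child belongs to the cone of some node of $\mathbf A\cap\mathbf N\subseteq\mathbf A_T$. That cone contains the hidden node, so this step also stays in $\mathrm{cone}(\mathbf K)$. Thus $X\in\mathbf K$, contradicting $\mathbf K\subseteq\mathbf B$. ∎

### B.2 Proof of Theorem 1(a)

**Lemma 1.** For an admissible $\mathbf R$, in any model, $P(\mathbf r)=Q[\mathbf B]\prod_{X\in\mathbf R\cap\mathbf X}P(x\mid\mathbf r_{\prec X})$. Positivity is not needed, and conditionals on null events may be arbitrary.

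*Proof.* We prove the identity for each prefix of $\mathbf R$. Adding an action is the chain rule. To add $T\in\mathbf B$, let $\mathbf K$ be its component in $\mathbf A_T$. By (ii), $\mathbf K$ is also its component in $\mathbf B_{\preceq T}$. By (i), $Q[\mathbf K]$ depends only on $\mathbf r_{\preceq T}$. So (Q1) and (Q2) give

$$P(\mathbf r_{\preceq T})=Q[\mathbf K]\,c,\qquad Q[\mathbf B_{\preceq T}]=Q[\mathbf K]\,c',$$

where $c=\sum_{\mathbf A_T\setminus\mathbf R}Q[\mathbf A_T\setminus\mathbf K]$ and $c'=Q[\mathbf B_{\preceq T}\setminus\mathbf K]$ do not depend on $t$. Let $\Pi$ be the product of the earlier action conditionals. By (Q3), the induction hypothesis reads $Q[\mathbf K\setminus\{T\}]\,(c-c'\Pi)=0$. Since $0\le Q[\mathbf K]\le Q[\mathbf K\setminus\{T\}]$, we also have $Q[\mathbf K]\,(c-c'\Pi)=0$. ∎

Define

$$g=\sum_{\mathbf N\setminus\mathbf R}Q[\mathbf N\setminus\mathbf S],\qquad h=Q[\mathbf B\setminus\mathbf S]\prod_{X\in\mathbf R\cap\mathbf X}P(x\mid\mathbf r_{\prec X}).$$

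As $Q[\mathbf S]$ depends only on $\mathbf r$, Lemma 1 gives $Q[\mathbf S]\,g=P(\mathbf r)=Q[\mathbf S]\,h$. Condition (ii) at $Y$ shows that $Y\in\mathbf S$, so neither $g$ nor $h$ depends on $y$. Positivity of $P(\mathbf V^O)$ implies $\sum_yQ[\mathbf S]>0$. Therefore $g=h$.

Let $\mathbf F'=\rho_{\mathbf R}(\mathbf F)\ne\bot$. Since $\mathbf F'\subseteq\mathrm{cone}(\mathbf S)$, the expert's law of $\mathbf R$ in $\mathcal M_{\mathbf F'}$ is $Q_{\mathbf F'}[\mathbf S]\,g$. Since $\mathbf F$ misses $\mathrm{cone}(\mathbf B\setminus\mathbf S)$, the clone's law (1) is $Q_{\mathbf F'}[\mathbf S]\,h$. The two laws agree, and $Y\in\mathbf R$. ∎

### B.3 Proof of Theorem 1(b)

Let $n=|\mathbf N|$ and let $q$ be a large integer. Constants in $O(\cdot)$ depend only on $\mathcal G$. Positivity is restored in Step 7.

**Step 1: Probes and records.** A *chain* is a sequence $T_0\leftrightarrow\dots\leftrightarrow T_k$ of distinct principal nodes, with $k\ge0$. For each chain and each *level* $\ell\in\{1,\dots,n\}$, create one *lock* if $k\ge1$, and one *beacon of $V$* for each $V\in\mathrm{cone}(T_k)$. Locks and beacons are called *probes*. Their number does not depend on $q$, and every node has a beacon.

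A *record* for $T$ consists of one record for each effective parent of $T$, and one entry for each probe whose chain contains $T$. It thus contains nested records for all principal ancestors of $T$, possibly several for the same node. We regard a record as containing itself. The truncation $[r]_\ell$ deletes all entries of level above $\ell$, throughout the record $r$.

For a probe of level $\ell$, let $I$ be the set of possible truncations $[r]_{\ell-1}$ of records for $T_0$. The entry of $T_0$ lies in $\mathbb Z_q$, and those of $T_1,\dots,T_k$ lie in $\mathbb Z_q^I$. Since $[r]_0$ has only one possible value, these sets are well defined and finite by induction on $\ell$.

**Step 2: Mechanisms and reward.** Each probe has keys $\kappa_1,\dots,\kappa_{k+1}\in\mathbb Z_q^I$ and a fixed *secret* $s\in\mathbb Z_q^I$.

- For $j\le k$, the key $\kappa_j$ is drawn uniformly at a chosen hidden node of $\mathrm{cone}(T_{j-1})\cap\mathrm{cone}(T_j)$.
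- For a lock, $\kappa_{k+1}=s=0$.
- For a beacon of $V$, the training kernel of $V$ draws $\kappa_{k+1}$ uniformly, and its alternative kernel sets $\kappa_{k+1}=s$.

All draws are independent, and the two kernels of a node differ in no other way. A hidden node outputs its keys and its parents' values. A principal node $T$ can therefore read the values of $\mathrm{ep}(T)$ and all keys drawn in $\mathrm{cone}(T)$. It forms its *actual record* $r_T$ by copying the records of $\mathrm{ep}(T)$ and filling in its own entries, level by level:

$$T_0\text{ writes }\kappa_1[i_0],\text{ where }i_0=[r_{T_0}]_{\ell-1};\qquad T_j\text{ writes }d_j=\kappa_j-\kappa_{j+1}\quad(1\le j\le k).\tag{2}$$

An observed node outputs $r_T$. Under a policy, an action may output any record.

The node $Y$ computes $r_Y$ internally. We call $r_Y$ *consistent* if all the records it contains for the same node $T$ are equal. Their common value $\hat r_T$ is the *claimed record*. In that case, for a probe of level $\ell$, let $y_j$ be its entry in $\hat r_{T_j}$ and let $i=[\hat r_{T_0}]_{\ell-1}$. The probe is *on* if

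$$y_0-\sum_{j=1}^ky_j[i]=s[i].\tag{3}$$

The *verdict* is a set $\hat{\mathbf F}$ if $r_Y$ is consistent, all locks are on, and the beacons that are on are exactly those of the nodes in $\hat{\mathbf F}$. Otherwise it is $\bot$. Finally, $Y$ is Bernoulli with mean $\varphi(\text{verdict})$. Among the training kernels, only that of $Y$ depends on $\varphi$ or the secrets.

**Step 3: The expert.** Fix the secrets and $\mathbf F$. Under the expert, claimed and actual records coincide, and the left side of (3) equals $\kappa_{k+1}[i]$. So all locks, and all beacons of nodes in $\mathbf F$, are on. Any other beacon is on with probability $1/q$, because $i$ depends only on keys of lower levels. Hence $|J(\mathbf F)-\varphi(\mathbf F)|=O(1/q)$.

**Step 4: Forgeries are rare.** Fix $\pi$ and $\mathbf F$, and draw the beacon secrets independently and uniformly. Treat the keys of action nodes as drawn, although the policy overrides those nodes. All keys except the last key of each lock are now independent and uniform, whatever $\mathbf F$ is. The actual records are functions of the keys and the policy's randomness. Consequently, **the joint law of the actual records does not depend on $\mathbf F$**.

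The secret of a beacon of $V\notin\mathbf F$ is independent of the records. The probability that any such beacon is on is therefore $O(1/q)$.

Next fix a probe of level $\ell$ and a principal node $Z$. If the probe is a lock, require $Z\prec T_k$. Say that $Z$ *forges* the probe if $r_Z$ contains a record $r$ for $T_0$ such that, with $i=[r]_{\ell-1}$:

- the probe's entry in $r$ equals $\kappa_1[i]$; and
- either $T_0$ is an action or $i\ne i_0$.

This requires $T_0\preceq Z$. For a beacon, the vectors $\kappa_1,d_1,\dots,d_k$ are independent and uniform. For a lock, the same holds for $\kappa_1,d_1,\dots,d_{k-1}$, and $d_k$ is not used until after $Z$. Condition on these differences, on the keys of all other probes, and on the policy's randomness.

If $T_0$ is an action, this fixes $r_Z$ and leaves $\kappa_1$ uniform. Otherwise it fixes $i_0$. Conditioning further on $\kappa_1[i_0]$ then fixes $r_Z$ and leaves the other coordinates of $\kappa_1$ uniform. In both cases, each record contained in $r_Z$ is a forgery with probability at most $1/q$. The number of nested records depends only on $\mathcal G$.

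Call a run *typical* if it has no forgery and no beacon of a node outside $\mathbf F$ is on. A run is typical with probability $1-O(1/q)$.

**Step 5: Extracting a scope.** Suppose $r_Y$ is consistent, and put

$$\mathbf B_\ell=\{T\in\mathbf N\setminus\mathbf X:[\hat r_T]_\ell=[r_T]_\ell\},\qquad0\le\ell\le n.$$

These sets decrease with $\ell$ and all contain $Y$. There is thus a least $\ell\ge1$ with $\mathbf B_{\ell-1}=\mathbf B_\ell$. Fix this level, and set $\mathbf B=\mathbf B_\ell$ and $\mathbf R=\mathbf B\cup\mathrm{ep}(\mathbf B)$. A non-action copies the actual records of its effective parents, so

$$[\hat r_T]_\ell=[r_T]_\ell\quad\text{for all }T\in\mathbf R.\tag{4}$$

In particular, $\mathbf R\setminus\mathbf X=\mathbf B$, and (i) holds.

The choice of $\ell$ has the following consequence.

$(\ast)$ Suppose a probe of level $\ell$ is on and has $\kappa_{k+1}=s$, $T_0\notin\mathbf B$ and $T_1,\dots,T_k\in\mathbf B$. Then $\hat r_{T_0}$ meets both conditions for a forgery.

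Indeed, $T_j\in\mathbf B_\ell$ gives $y_j=d_j$, so (3) yields $y_0=\kappa_1[i]$. Also, $T_0\notin\mathbf B_{\ell-1}$ means that $T_0$ is an action or $i\ne i_0$.

**Step 6: The scope determines the verdict.** Consider a typical run with verdict $\hat{\mathbf F}\ne\bot$. We show that $\mathbf R$ is admissible and that $\hat{\mathbf F}=\rho_{\mathbf R}(\mathbf F)$.

Suppose (ii) fails at $T\in\mathbf B$. Then there is a chain with $T_0\in\mathbf A_T\setminus\mathbf B$, $T_1,\dots,T_k\in\mathbf B$ and $T_k=T$. Take a directed path from $T_0$ to $\mathbf R_{\preceq T}$, and let $Z$ be its first node in $\mathbf R$. Either $Z=T_0$, or $Z$ has an effective parent outside $\mathbf R$. In both cases $Z$ is an action, so $Z\prec T$.

The lock of level $\ell$ on this chain is on, so $(\ast)$ applies. By (4), $r_Z$ contains a record for $T_0$ that agrees with $\hat r_{T_0}$ through level $\ell$. Thus $Z$ forges the lock, a contradiction. Hence $\mathbf R$ is admissible.

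Three facts now determine the verdict.

1. $\hat{\mathbf F}\subseteq\mathbf F$, because the run is typical.
2. If $V\in\mathbf F\cap\mathrm{cone}(\mathbf B)$, then $V\in\hat{\mathbf F}$. To see this, choose $T\in\mathbf B$ with $V\in\mathrm{cone}(T)$. The level-$\ell$ beacon of $V$ on the one-node chain $T$ is on, by (2) and (4).
3. If $V\in\mathbf F\setminus\mathrm{Tr}(\mathbf R)$, then $V\notin\hat{\mathbf F}$. The C-component whose cone contains $V$ is not contained in $\mathbf B$. So there is a chain, possibly with $k=0$, that has $V\in\mathrm{cone}(T_k)$, $T_0\notin\mathbf B$ and $T_1,\dots,T_k\in\mathbf B$. If the level-$\ell$ beacon of $V$ on this chain were on, $Y$ would forge it by $(\ast)$.

Facts 2 and 3 show that $\mathbf F$ has no fragile node. Together with fact 1, they give $\hat{\mathbf F}=\mathbf F\cap\mathrm{Tr}(\mathbf R)$.

**Step 7: Averaging and positivity.** If no admissible scope exists, every typical run has verdict $\bot$, and the average value of $\pi$ is $O(1/q)$. Otherwise, replace $\mathbf R$ by a fixed admissible scope whenever it is undefined or inadmissible. The result is a function of the actual records alone. By Step 4, its law $\mu$ does not depend on $\mathbf F$, $p$ or $\varphi$. Every typical run has verdict $\bot$ or $\rho_{\mathbf R}(\mathbf F)$, so

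$$\mathbb E_{\text{secrets}}\,J_\pi(\mathbf F)\le\mathbb E_{\mathbf R\sim\mu}\,\varphi(\rho_{\mathbf R}(\mathbf F))+O(1/q).$$

In either case, average over $\mathbf F\sim p$ and fix secrets for which the resulting bound holds.

Finally, let each observed node output a uniform record with probability $\eta$, independently and under both of its kernels. This makes $P(\mathbf V^O)$ positive. By coupling, it changes the value of the expert and of every policy by at most $n\eta$. The parameters $q$ and $\eta$ can be chosen from $\mathcal G$ and $\varepsilon$ alone so that each total error is at most $\varepsilon$. ∎

### B.4 Proof of Theorem 2

Put $J(\bot)=0$. By Theorem 1(a), the randomized clone has gap at most $\mathbb E_pJ-\mathbb E_{p_\mu}J$. This is at most $\mathrm{TV}(p,p_\mu)$. If $J(\mathbf F)\ge1-\varepsilon$ for all $\mathbf F$, it is also at most $p_\mu(\bot)+\varepsilon$.

Conversely, give any learner the training kernels of Theorem 1(b). Its policy determines a distribution $\mu$. For any $p\in\mathcal P$, the choice $\varphi(\mathbf F)=\mathbf 1[p(\mathbf F)>p_\mu(\mathbf F)]$ yields a gap of at least $\mathrm{TV}(p,p_\mu)-2\varepsilon$. The choice $\varphi\equiv1$ on $2^{\mathbf V}$ yields a near-perfect expert and a gap of at least $p_\mu(\bot)-2\varepsilon$. When no scope is admissible, it yields a gap of at least $1-2\varepsilon$. Let $\varepsilon\downarrow0$. ∎

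### B.5 Proof of Theorem 3

**Step 1: The criteria.** Suppose $p_\mu=p$. Then the response is almost surely a subset of $\mathbf F$ with the same expected size, so it equals $\mathbf F$ almost surely. If $\Gamma=0$, every scope in the support of an optimal $\mu$ therefore tracks $\boldsymbol\Delta$. The converse is immediate from Theorem 2.

If no scope tracks $\boldsymbol\Delta$, then $\rho_{\mathbf R}(\boldsymbol\Delta)\ne\boldsymbol\Delta$ for every admissible $\mathbf R$, which proves (b). The equivalence in (c) follows directly from the formula for $\Gamma_1$.

A scope tracks $\boldsymbol\Delta$ exactly when $\mathbf D_{\boldsymbol\Delta}\subseteq\mathbf R\setminus\mathbf X$. For (a), it remains to show that Algorithm 1 returns the least admissible scope with $\mathbf D\subseteq\mathbf R\setminus\mathbf X$, and fails only if there is none.

**Step 2: Correctness.** At the start of iteration $T$ we have $\mathbf A=\mathrm{An}(\mathbf R_{\preceq T})$. This holds initially, and it is preserved because new members of $\mathbf R$ come from $\mathbf A$ and pruning leaves exactly $\mathrm{An}(\mathbf R_{\prec T})$. All later additions also lie in this set. So $\mathbf A\cap\mathbf N$ equals $\mathbf A_T$ for the final scope as well.

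A search from $T$ reaches exactly the cone of its component $\mathbf K$ in $\mathbf A\cap\mathbf N$. It checks that $\mathbf K$ has no action and adds $\mathbf K\cup\mathrm{ep}(\mathbf K)$. If $T$ is already marked, its current component is contained in one processed earlier. The output is therefore admissible.

Let $\mathbf R^*$ be any admissible scope with $\mathbf D\subseteq\mathbf R^*\setminus\mathbf X$, and assume inductively that $\mathbf R\subseteq\mathbf R^*$. Then $\mathbf A\subseteq\mathrm{An}(\mathbf R^*_{\preceq T})$. Definition 3 gives $\mathbf K\subseteq\mathbf R^*\setminus\mathbf X$ and $\mathrm{ep}(\mathbf K)\subseteq\mathbf R^*$. So the algorithm does not fail, and its output is contained in $\mathbf R^*$.

**Step 3: Running time.** Since $\mathbf A$ only shrinks, a search from an unmarked node cannot meet an earlier search. Each node is thus searched and deleted at most once. Counters for the remaining children make pruning linear as well.

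For (c), start with $\mathbf D=\varnothing$. Whenever the output has a fragile node $V\in\boldsymbol\Delta$, add the C-component whose cone contains $V$ to $\mathbf D$ and rerun. Inductively, any solution $\mathbf R^*$ contains the current output. It has $V\in\mathrm{cone}(\mathbf R^*\setminus\mathbf X)$ and so must track $V$. Each addition is therefore forced, and there are at most $|\mathbf N|$ of them. ∎

### B.6 Proof of Theorem 4

**Upper bound.** Suppose an admissible scope exists. We may assume $\delta_V<1$ on $\mathbf E$, since the bound is otherwise trivial. By independence, deployment is a model whose kernels mix the training and alternative kernels. Conditioning on $\mathbf F\cap\mathbf E=\varnothing$ gives the model $\bar{\mathcal M}$ with training kernels on $\mathbf E$ and deployment kernels elsewhere.

The learner can compute the expert's observed law in $\bar{\mathcal M}$. By (Q1)–(Q3), in any model, the conditional of an observed node $T$ given a possible history is $Q[\mathbf K]/Q[\mathbf K\setminus\{T\}]$, where $\mathbf K$ is its component in $\mathbf N_{\preceq T}$. For $T\in\mathbf E$, this conditional agrees with the demonstrations. For $T\notin\mathbf E$, it agrees with deployment rollouts under uniform actions. Every history possible in $\bar{\mathcal M}$ is possible in both data sources.

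Clone this law on any admissible scope. By Lemma 1 and (1), the clone is exact in $\bar{\mathcal M}$. Its gap is at most $p(\mathbf F\cap\mathbf E\ne\varnothing)$.

**Lower bound.** Use the construction of B.3, with noise, but keep only the level-1 beacons whose node $T_0$ is an action. Every node of $\mathbf E$ has such a beacon. Let $Y=1$ exactly when $r_Y$ is consistent and some beacon is on. The expert's deployment value is at least $p(\mathbf F\cap\mathbf E\ne\varnothing)-n\eta$.

Under a policy, $T_0$ is overridden, so the records depend on the keys only through $d_1,\dots,d_k$. These are independent and uniform for every value of $\kappa_{k+1}$. Hence the demonstrations, the rollout laws and the law of $r_Y$ under any policy do not depend on the secrets. Averaging over secrets bounds the learner's value by $O(1/q)$. Let $q\to\infty$ and $\eta\to0$.

If no scope is admissible, apply Theorem 1(b) with no shift and $\varphi\equiv1$, and set all alternative kernels equal to the training kernels. Rollouts then add no information, so $\Gamma^{\mathrm{roll}}=1$.

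**One action.** Suppose $\mathbf R$ is admissible and $\mathbf X=\{X\}$. By (i), $X\in\mathbf R$ and every principal node outside $\mathbf R$ is an ancestor of $X$. For $T\succ X$ we thus have $T\in\mathbf R$ and $\mathbf A_T=\mathbf N_{\preceq T}$. For $T\prec X$, the set $\mathbf N_{\preceq T}$ has no action. It follows that $\mathbf N$ is admissible. This scope tracks $\mathbf V\setminus\mathbf E$, so $\Gamma\le p(\mathbf F\cap\mathbf E\ne\varnothing)=\Gamma^{\mathrm{roll}}\le\Gamma$. If no scope is admissible, both gaps equal $1$. ∎

### B.7 Proof of Proposition 2

Order the principal nodes as $T_1,\dots,T_m,X_1,W,Z_1,\dots,Z_m,X_2,Y$. Take the chain $X_1\leftrightarrow T_1\leftrightarrow\dots\leftrightarrow T_m\leftrightarrow W$, with a separate confounder for each link. Add the edges $T_i\to Z_i\to X_2$ and edges from $X_1,W,X_2$ to $Y$. The shifting roots are hidden parents $U_i\to Z_i$.

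Every admissible scope contains $X_1$ and $W$. By (ii) at $W$, it omits some $T_i$, and hence also $Z_i$. Conversely, each $\mathbf R_i=\mathbf N\setminus\{T_i,Z_i\}$ is admissible. A root $U_i$ is tracked if $Z_i$ is in the scope and ignored otherwise.

Let $b_j$ be the mass function of $\mathrm{Bin}(m-1,\delta)$. For every $\mu$, the size of the response is stochastically dominated by this distribution. The event that a set has more than $j$ elements shows that $\mathrm{TV}(p,p_\mu)\ge\delta b_j$. For $\mu$ uniform on the $\mathbf R_i$, both laws are exchangeable, so their distance equals that between the laws of their sizes. This is $\frac\delta2\sum_j|b_j-b_{j-1}|=\delta\max_jb_j$, by unimodality. Theorem 2 gives the formula, and Stirling's formula gives its order.

Now take a fixed sequential $\pi$-backdoor, and suppose $X_2$ conditions on every $Z_i$. If $X_1$ conditions on every $T_i$, the chain continued by $W\to Y$ is open. Otherwise, follow the chain to the first omitted $T_i$ and continue along $T_i\to Z_i\to X_2\to Y$, which is also an open path. So $X_2$ omits some $Z_i$.

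Let $Y=X_2=Z_i=U_i$, where $U_i$ is $0$ in training and $1$ when shifted. Make the remaining variables independent, and add vanishing noise for positivity. The clone's gap tends to $\delta$. ∎

### B.8 Proof of Proposition 3

We reduce from minimum vertex cover. Take a graph with $m$ vertices and cover number $\tau$. For each vertex $u$, create $U_u\to Z_u\to X$, where $U_u$ is a shifting hidden root and $X\to Y$ is a final action. For each edge $e=\{u,v\}$, create an action $X_e\to Z_u$ and an observed node $W_e\to Z_v$, with $X_e\leftrightarrow W_e$. Order the $X_e$ first, then the $W_e$, the $Z_u$, $X$ and $Y$.

A scope containing both $Z_u$ and $Z_v$ contains $X_e$ and $W_e$, and so violates (ii). Conversely, for any independent set, the corresponding nodes $Z_u$, their effective parents, $X$ and $Y$ form an admissible scope. The possible sets of tracked shifting roots are thus exactly the independent sets, and the other shifting roots are ignored.

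A maximum independent set gives $\Gamma\le\tau\delta$. Comparing the masses of $p$ and $p_\mu$ at $\varnothing$ gives

$$\Gamma\ge(1-\delta)^{m-\tau}-(1-\delta)^m\ge\tau\delta(1-m\delta).$$

With $\delta=1/(2m^2)$, we obtain $\tau=\lceil\Gamma/\delta\rceil$. ∎

## C Limitations

**Known structure and exact data.** The diagram and the family of shift laws are given, and the demonstration and rollout distributions are known exactly. We prove no finite-sample bounds. Clones may condition on long histories.

**Worst-case models.** The domains in Theorem 1(b) grow as a tower of exponentials in the size of the diagram, and its mechanisms are not tied across timesteps. The upper bounds hold in every subclass of shifted models. The lower bounds need not hold for small domains, smooth dynamics or time-homogeneous mechanisms. In particular, Tagor et al. (2026) report good performance in environments where exact imitability fails. The worst-case gap on such diagrams is $1$, so explaining that performance requires assumptions beyond the diagram.

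**Form of the shift.** The shifted set is drawn before the episode, each node has one alternative kernel, and the diagram does not change. The exact formulas do not cover other uncertainty sets, such as Kullback–Leibler balls.
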